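# The price of prior-free frequency recovery from sketches with multiple hash functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A count-min sketch stores $n$ observations in $M$ rows of $J$ counters. Bayesian methods for recovering a symbol's frequency from it require a prior, and for $M\ge2$ they replace an intractable posterior with heuristics. We determine how closely one estimator can imitate all Bayes estimators at once. A single linear program gives an estimator that, on every data set with $J\le n\le J^{1+c/M}$, approaches an oracle who knows the whole frequency profile and sees the whole sketch. When the load $n/J$ is allowed to be polylogarithmic, or larger but subpolynomial, the minimax distance to this oracle is $J^{-1/(2M)+o(1)}$, and our estimator attains it. Once $n$ may reach $J^{1+C(\log M)/M}$, no estimator approaches the oracle. Every Lipschitz rule can nevertheless be matched at every sample size. The main tool is a stability inequality for repeated observations under compound Poisson noise, whose exponent does not depend on the intensity.

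## 1 Introduction

### 1.1 Background and motivation

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) estimates a frequency by the smallest counter to which the symbol is hashed. This works for heavy symbols but can greatly overestimate light ones. Cai et al. (2018) proposed correcting it with a Bayesian nonparametric (BNP) model for the data.

Beraha, Favaro and Sesia (2023b) identify two obstacles to this programme. First, their worst-case analysis of linear estimators returns the CMS itself, from which they conclude that informative recovery needs assumptions on the data. Second, with several hash functions even the oracle conditional law is intractable, so they combine single-hash answers by multi-view heuristics.

We show that the two issues are linked. Below a critical sample size, the Bayes estimator can be approximated efficiently with no prior. Both the critical size and the best rate of approximation are governed by the number of hash functions.

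### 1.2 Problem statement

Fix a data set of $n$ observations in which symbol $s$ occurs $n_s$ times. Let $M\ge2$, and let the hash values $h_l(s)$, $l\in[M]$, be independent and uniform on $[J]$. The sketch $\mathbf C$ has entries
$$C_{l,j}=\sum_s n_sI[h_l(s)=j].$$
The query $X$ is the symbol of a uniformly chosen observation. Write
$$F=n_X,\qquad Y_l=C_{l,h_l(X)},\qquad Y_\wedge=\min_lY_l,\qquad \mu=n/J .$$
An estimator of $F$ is a function of $\mathcal O=(\mathbf C,h_1(X),\dots,h_M(X))$. As in the BNP literature, it has no list of the other symbols.

The *oracle* is $F^*=\mathbb E[F\mid\mathcal O]$, computed with the counts $(n_s)$ known. Since $\mathbb E(Y_1-F)\le\mu$, for every $L\ge1$ we have
$$\mathbb E\Big[\frac{Y_\wedge-F^*}{Y_\wedge};\,Y_\wedge>L\Big]\le\frac\mu L. \tag{1}$$
So the CMS already imitates the oracle on large counters. For the remaining queries, define
$$\mathcal E_L(\hat F)=\mathbb E\Big[\frac{|\hat F-F^*|}{Y_\wedge};\,Y_\wedge\le L\Big],\qquad
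\mathcal R(J,M,L)=\inf_{\hat F}\ \sup_{(n_s):\,J\le n\le LJ}\mathcal E_L(\hat F).$$

This setting covers every Bayesian model. If $X_1,\dots,X_n$ are exchangeable, then given the counts, $X_n$ has the law of our query. Its frequency among the first $n-1$ observations, the usual BNP target, is $F-1$. The full-sketch Bayes estimator of $F$ is $F^{\rm B}=\mathbb E[F^*\mid\mathcal O]$, where the counts are now random.

### 1.3 Related works

Posteriors under specific priors were derived by Cai et al. (2018), Dolera et al. (2021, 2023) and Beraha et al. (2023a). The closest method to ours is that of Ting (2018). He observes that counters are approximately compound Poisson, estimates their law from the sketch, and uses the resulting product likelihood, with or without a prior. Kumar et al. (2004) estimate the frequency profile from counters by an EM algorithm. We know of no earlier uniform guarantee or lower bound relative to the full-sketch Bayes estimator for $M\ge2$.

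Our criterion comes from compound decision theory (Robbins, 1951; Polyanskiy and Wu, 2021). An oracle who knows the truth up to relabelling also appears in Orlitsky and Suresh (2015).

Recovering the profile is a decompounding problem. The root-sample-size results of Buchmann and Grübel (2003) and Gugushvili et al. (2019) concern a fixed intensity, whereas ours may grow. Polynomial deconvolution rates for smoothed targets are classical (Pensky and Vidakovic, 1999), and Kim and Sen (2026) use such smoothing in empirical Bayes. Here neither the noise law nor any smoothness is given.

### 1.4 Main contributions

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. For fixed $M\ge2$ and $J\to\infty$, we prove
$$
\begin{aligned}
\mathcal R(J,M,L)&=J^{-1/(2M)+o(1)} &&\text{if }(\log J)^8\le L\le J^{o(1)},\\
\mathcal R(J,M,L)&\le CMJ^{-c/M} &&\text{if }L\le J^{c/M},\\
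\mathcal R(J,M,L)&\ge c/M^3 &&\text{if }L\ge J^{C(\log M)/M}.
\end{aligned}
$$
The upper bounds are nonasymptotic and are attained by one polynomial-time estimator. The last two lines locate the sample size at which prior knowledge becomes necessary, up to a factor $\log M$ in the exponent of $n/J$. We also prove that the best $1$-Lipschitz function of $Y$ can be matched without a prior for every $n\ge J$.

### 1.5 Organization of the paper

Section 2 reduces the problem to a compound Poisson model. Section 3 gives the estimator and the upper bounds, and Section 4 gives the lower bounds. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminary results

Let $m_x$ be the number of symbols with count $x\ge1$, and set
$$\nu(x)=m_x/J,\qquad \pi(x)=x\nu(x)/\mu .$$
Thus $\pi$ is the law of $F$. Let $g=\mathrm{CP}(\nu)$ be the law of $\sum_xxN_x$ for independent $N_x\sim\text{Poisson}(\nu(x))$. It satisfies the recursion of Panjer (1981),
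$$y\,g(y)=\sum_xx\nu(x)g(y-x)=\mu\,(\pi*g)(y). \tag{2}$$

Put $G=g^{\otimes M}$ and $\mathbf 1=(1,\dots,1)$. In the idealized model $(F,Y)\sim\pi(x)G(y-x\mathbf1)$, the error of a rule $f$ is
$$\mathcal E^\circ(f)=\sum_{y:\,1\le y_\wedge\le L}\frac1{y_\wedge}\Big|\sum_x(f(y)-x)\,\pi(x)G(y-x\mathbf1)\Big| .$$
Let $H$ be the list of the $M$ row histograms of counter values, and let $\hat g$ be the empirical law of all $MJ$ counters.

**Proposition 1.** *Let $3\le J\le n\le LJ$ and $L\le J$.*

*(i) $\mathbb E\|\hat g-g\|_1\le CL\sqrt{(\log J)/J}$.*

*(ii) Every estimator is weakly improved, on all data sets simultaneously, by one of the form $f(H,Y)\in[0,Y_\wedge]$. For such estimators,*
$$\big|\mathcal E_L(f(H,Y))-\mathbb E\,\mathcal E^\circ(f(H,\cdot))\big|\le CML^{5/2}\sqrt{(\log J)/J}.$$

The proof is in Appendix A. The idealized posterior is proportional to $\pi(x)G(y-x\mathbf 1)$. A product of single-row posteriors is instead proportional to $\pi(x)^MG(y-x\mathbf1)$, so it counts the prior $M$ times.

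## 3 Prior-free frequency estimation

### 3.1 Outline of our approach

Given $g$, equation (2) is linear in $\pi$. Let $R=\lceil L\log J\rceil$, and let $\hat\pi$ minimize
$$\sum_{y=1}^R\Big|\frac{y\,\hat g(y)}\mu-(p*\hat g)(y)\Big| \tag{3}$$
over nonnegative vectors $p$ on $[R]$ of total mass at most one. Define
$$\hat F=\frac{\sum_xx\,\hat\pi(x)\prod_l\hat g(Y_l-x)}{\sum_x\hat\pi(x)\prod_l\hat g(Y_l-x)} \tag{4}$$
if $Y_\wedge\le L$ and the denominator is positive, and $\hat F=Y_\wedge$ otherwise. Problem (3) is a linear program with $O(R)$ variables and is solved once. Each query then costs $O(ML)$ operations.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every $M\ge2$ and every data set with $3\le J\le n\le LJ$,*
$$\mathcal E_L(\hat F)\le\min\Big\{(CL\log J)^{M/2+2}J^{-1/(2M)},\ \ CML^3J^{-c_0/M}\Big\}.$$

The proof is in Appendix B.3. Adding (1) and applying Jensen's inequality gives a statement about all queries and all priors.

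**Corollary 3.** *Let $3\le J\le n\le J^{1+c_0/(8M)}$ and $L=J^{c_0/(4M)}$. For every exchangeable law of $X_1,\dots,X_n$,*
$$\mathbb E\frac{|\hat F-F^{\rm B}|}{Y_\wedge}\le CMJ^{-c_0/(8M)} .$$

The same bound holds for the excess Bayes risk under the loss $(\hat F-F)^2/Y_\wedge^2$, which equals $\mathbb E[(\hat F-F^{\rm B})^2/Y_\wedge^2]$. The corollary covers Pitman–Yor processes and all normalized random measures, with parameters that may depend on $n$ and $J$.

### 3.2 A stability inequality for multiple views

Theorem 2 does not follow from the accuracy of $\hat\pi$. Inverting (2) can amplify errors exponentially in the intensity. What we show is that any error in $\hat\pi$ that is invisible in one row is nearly invisible in $M$ rows jointly.

**Theorem 4.** *Let $g=\mathrm{CP}(\nu)$ have mean at most $L$, where $L\ge1$. Let $\Delta$ be a signed measure on the positive integers with $\|\Delta\|_1\le2$. Set*
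$$\eta=\sum_ye^{-y/L}|(\Delta*g)(y)|,\qquad \Delta_M(y)=\sum_x\Delta(x)G(y-x\mathbf1),\qquad S=\sum_{y:\,y_1\le L}|\Delta_M(y)| .$$
*Then $S\le CL\eta^{1/(1152M)}$. Moreover, for every integer $R\ge1$,*
$$S\le CL^{1/2}(3R)^{(M-1)/2}\eta^{1/M}+CMe^{-R/L}.$$

The proof is in Appendices B.1 and B.2. The second bound has the sharp exponent $1/M$. The first is the deeper one: its prefactor does not depend on $M$, which extends the range of Corollary 3 from $n\le J^{1+c/M^2}$ to $n\le J^{1+c/M}$.

### 3.3 Arbitrary sample sizes

The restriction on $n$ disappears if the competitor depends stably on the counters.

**Theorem 5.** *There is an estimator $\tilde F$ such that, for every data set with $n\ge J$,*
$$\mathbb E\Big(\frac{\tilde F-F}{\mu+Y_\wedge}\Big)^2\le\inf_f\ \mathbb E\Big(\frac{f(Y)-F}{\mu+Y_\wedge}\Big)^2+CMJ^{-c/M},$$
*where the infimum is over all $f:\mathbb R_+^M\to\mathbb R$ that are $1$-Lipschitz for the supremum norm.*

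The proof is in Appendix B.4. The competitor may be chosen with knowledge of the counts. The class includes the CMS, minima and medians debiased by any constant, and the single-row smoothed estimators of Beraha et al. (2023b) for all parameter values. We make no claim about the computational cost of $\tilde F$.

## 4 The necessity of prior assumptions

The exponent in Theorem 2 cannot be improved.

**Theorem 6.** *Fix $M\ge2$. If $L\ge(\log J)^8$, then $\mathcal R(J,M,L)\ge J^{-1/(2M)-o(1)}$ as $J\to\infty$.*

The proof, in Appendix C.1, adds an oscillation to the profile. Collisions damp it to just below $J^{-1/2}$ in one counter, so the sketch cannot detect it. The query's $M$ counters together damp it only to about $J^{-1/(2M)}$.

At larger sample sizes, the oracle gains a fixed advantage.

**Theorem 7.** *There are absolute constants $c,C$ such that, for every $M\ge2$ and all $J\ge J_0(M)$,*
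$$L\ge J^{C(\log M)/M}\quad\Longrightarrow\quad\mathcal R(J,M,L)\ge c/M^3 .$$

The proof, in Appendix C.2, adapts coset coding for wiretap channels (Wyner, 1975). The low digits of a count encode its leading digit through a secret key. The query's $M$ counters reveal the low digits, but the sketch does not reveal the key.

## 5 Discussion

Additional hash functions help the oracle in a way that is increasingly hard to learn. The counters belonging to one symbol are linked across rows only for the query, while the profile must be learned from unlinked counters.

Several questions remain. A factor $\log M$ separates our bounds on the critical exponent. The sharp rate concerns absolute distance to the oracle; for squared distance, our results place the exponent between $1/(2M)$ and $1/M$. The lower bounds range over fixed data sets, and we have not proved them for an oracle who knows only an i.i.d. sampling distribution. Finally, we assume fully random hashing rather than pairwise independence, and the constants are not optimized.

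## Appendix A. Proof of Proposition 1

We use three standard facts.

- **Efron–Stein inequality** (Boucheron et al., 2013, Section 3.1). If $A$ is a function of independent variables and $A^{(i)}$ does not depend on the $i$-th, then $\operatorname{Var}A\le\sum_i\mathbb E(A-A^{(i)})^2$.
- **Poisson approximation** (Le Cam, 1960). Take independent random vectors, the $i$-th nonzero with probability $p_i$. The law of their sum is within $\ell^1$ distance $2\sum p_i^2$ of the compound Poisson law whose intensity is the sum of their laws away from zero.
- **Change of intensity.** By coupling, $\|\mathrm{CP}(\nu)-\mathrm{CP}(\nu')\|_1\le2\|\nu-\nu'\|_1$.

**Part (i).** Consider one row, with hash function $h$ and counters $C_j$. Let $A_z=\#\{j:C_j=z\}$, and let $A_z^{(s)}$ be its value after deleting symbol $s$. Deletion changes one counter, so
$$\sum_z(1+z)\operatorname{Var}A_z\le2\sum_s\mathbb E(1+C_{h(s)})\le6Ln .$$
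Cauchy–Schwarz over $0\le z\le n\le J^2$ gives $\mathbb E\sum_z|A_z-\mathbb EA_z|/J\le CL\sqrt{(\log J)/J}$. The law of a counter is within $2L/J$ of $g$. Averaging over rows proves (i).

**Part (ii).** Permuting the buckets within each row preserves the joint law of $(\mathcal O,F)$, and $(H,Y)$ identifies the orbit of $\mathcal O$. Given $(H,Y,F)$, the observation is therefore uniform on that orbit, whatever the data set. Hence $F^*=\mathbb E[F\mid H,Y]$. Averaging an estimator over the orbit and clipping it to $[0,Y_\wedge]$ can only reduce $\mathcal E_L$.

Now $\mathcal E_L(f(H,Y))$ is the expectation of the expression defining $\mathcal E^\circ(f(H,\cdot))$, with $\Pr[F=x,Y=y\mid H]$ in place of $\pi(x)G(y-x\mathbf 1)$. Since $|f-x|\le y_\wedge$ in every nonzero term, it suffices to bound
$$\sum_{x\le L}\sum_y\mathbb E\big|\Pr[F=x,Y=y\mid H]-\pi(x)G(y-x\mathbf1)\big|. \tag{5}$$

Fix a row and a symbol $s$ with count $x$, and put $Z=C_{h(s)}-x$. Its law is within $4L/J$ of $g$. Let bucket $j$ contain $K_j$ symbols, of which $K_{x,j}$ have count $x$. Redefine
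$$A_z=\sum_jK_{x,j}I[C_j=x+z].$$
By symmetry, $\Pr[Z=z\mid H]=\mathbb E[A_z\mid H]/m_x$. Deleting one symbol at a time gives
$$\sum_z(1+z)\operatorname{Var}A_z\le2\,\mathbb E\sum_jK_jK_{x,j}^2(1+C_j-x)\le2m_x\,\mathbb E[K_{h(s)}^2(1+Z)]\le Cm_xL^3 .$$
For the last step, expand $Z$ over symbols. Even conditionally on one specified collision, $K_{h(s)}$ is at most $2$ plus a binomial variable of mean at most $L$.

As in part (i), the conditional law of $Z$ is within $C(L^3\log J/m_x)^{1/2}+4L/J$ of $g$ in expected $\ell^1$ distance. The query is independent of $H$, and the rows are independent given the query. Thus (5) is at most
$$M\sum_{x\le L,\ m_x>0}\frac{xm_x}n\Big(C\sqrt{L^3(\log J)/m_x}+\frac{4L}J\Big).$$
Finally, Cauchy–Schwarz gives $\sum_{x\le L}x\sqrt{m_x}\le L\sqrt n$, and $n\ge J$. ∎

## Appendix B. Proofs for Section 3

### B.1 What differences reveal about the noise

**Lemma 1.** *Let $Z_1,\dots,Z_M$ be independent with law $\mathrm{CP}(\nu)$ of mean at most $L$, where $L\ge1$. Put $D=(Z_l-Z_1)_{l\ge2}$ and*
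$$k_d(t)=\mathbb E[e^{itZ_1};D=d],\qquad \psi(t)=\sum_x\nu(x)(1-\cos tx).$$
*Then, with $0/0=0$,*
$$\text{(i)}\ \ \sum_d|k_d(t)|^2\le e^{-2\psi(t)/M},\qquad\quad
\text{(ii)}\ \ \sum_d\frac{|k_d(t)|^2}{\Pr[D=d]}\le3L^{1/4}e^{-\psi(t)/(576M)} .$$

*Proof of (i).* The characteristic function $\varphi$ of $Z_1$ has modulus $e^{-\psi}$. The Fourier transform of $d\mapsto k_d(t)$ at $(t_2,\dots,t_M)$ is $\prod_l\varphi(t_l)$, where $t_1=t-t_2-\dots-t_M$. Since $|1-e^{itx}|^2\le M\sum_l|1-e^{it_lx}|^2$, we have $\psi(t)\le M\sum_l\psi(t_l)$. Parseval's identity gives (i).

*Proof of (ii).* Fix $t$ and write $\psi=\psi(t)$.

**Step 1: dissipation.** For $s\in[1/2,1]$, let $g_s=\mathrm{CP}(s\nu)$, $G_s=g_s^{\otimes M}$ and $Z\sim G_s$. Define
$$W_s(z)=\sum_{u\in\mathbb Z}e^{itu}G_s(z-u\mathbf1),\qquad P_s(z)=\sum_{u\in\mathbb Z}G_s(z-u\mathbf1),\qquad w_s=W_s/P_s .$$
Then $|w_s|\le1$ and $w_s(z+u\mathbf1)=e^{itu}w_s(z)$. We must bound $V(1)$, where
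$$V(s)=\mathbb E|w_s(Z)|^2=\sum_{z\in\mathbb Z^M/\mathbb Z\mathbf1}|W_s(z)|^2/P_s(z).$$

Both $W_s$ and $P_s$ solve $\partial_sA(z)=\sum_{l,x}\nu(x)[A(z-xe_l)-A(z)]$, where $e_l$ is the $l$-th unit vector. The support of $P_s$ does not depend on $s$. Writing $z'=z-xe_l$, the derivative of the summand is
$$\sum_{l,x}\nu(x)\Big[\big(2\operatorname{Re}\overline{w_s(z)}w_s(z')-|w_s(z)|^2\big)P_s(z')-|w_s(z)|^2P_s(z)\Big].$$
The absolute values sum over $z$ to at most $4M\|\nu\|_1$, so we may integrate in $s$ term by term. Reindexing the last term gives
$$-V'(s)=\sum_{l,x}\nu(x)\,\mathbb E|w_s(Z+xe_l)-w_s(Z)|^2 .$$

Define the likelihood ratios and the random set
$$r(z,x)=\frac{g_s(z-x)}{g_s(z)},\qquad U_l(x)=\prod_{j\le l}r(Z_j,x),\qquad \mathcal B=\{x:\min_lU_l(x)<1/2\}.$$
Put $Z^{l}=Z-x(e_1+\dots+e_l)$. A shift of the summation variable yields
$$-V'(s)\ge\mathbb E\sum_x\nu(x)\sum_lU_l(x)\,|w_s(Z^{l-1})-w_s(Z^l)|^2 .$$
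The $M$ increments sum to $(1-e^{-itx})w_s(Z)$. Applying Cauchy–Schwarz for each $x\notin\mathcal B$, we obtain
$$-V'(s)\ge\frac1M\mathbb E\big[|w_s(Z)|^2(\psi-2\nu(\mathcal B))_+\big]\ge\frac\psi{2M}\Big(V(s)-\Pr[\nu(\mathcal B)>\psi/4]\Big).$$
Since $V(1/2)\le1$, it follows that
$$V(1)\le e^{-\psi/(4M)}+\sup_{s\in[1/2,1]}\Pr[\nu(\mathcal B)>\psi/4]. \tag{6}$$

**Step 2: an entropy bound.** Fix $s$ and put $\nu_s=s\nu$. If $Z_1=\sum_xxN_x$ with independent $N_x\sim\text{Poisson}(\nu_s(x))$, then $\mathbb E[N_x\mid Z_1=z]=\nu_s(x)r(z,x)$. For bounded $\alpha$, Jensen's inequality gives
$$\sum_zg_s(z)\exp\Big(\sum_x\nu_s(x)\alpha(x)r(z,x)\Big)\le\exp\Big(\sum_x\nu_s(x)(e^{\alpha(x)}-1)\Big). \tag{7}$$
Keep a single term on the left, and let $\alpha$ tend to $\log r(z,\cdot)$ through truncations. With $\phi(r)=r\log r-r+1$, this gives
$$\sum_x\nu_s(x)\,\phi(r(z,x))\le\log\frac1{g_s(z)}. \tag{8}$$
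This is a Poisson analogue of the gradient estimate of Hamilton (1993), in the spirit of the entropy method of Kaimanovich and Vershik (1983).

We also need a consequence of Hölder's inequality:
$$\sum_zg_s(z)^{2/3}\le\Big(\sum_z(L+z)g_s(z)\Big)^{2/3}\Big(\sum_{z\ge0}(L+z)^{-2}\Big)^{1/3}\le(8L)^{1/3}. \tag{9}$$

**Step 3: the mass of $\mathcal B$.** Let $\tilde U_l(x)$ be $U_l(x)$ stopped when it first falls below $1/2$. Set
$$q(u)=(1-u)_+^2,\qquad \Phi_l=\sum_x\nu_s(x)\,q(\tilde U_l(x)).$$
Then $\Phi_0=0$ and $\Phi_M\ge\nu(\mathcal B)/8$.

For $u,r\ge0$,
$$q(ur)-q(u)-uq'(u)(r-1)\le\min\{(r-1)^2,|r-1|\}\le3\phi(r).$$
For $u\le1$ and $r\le2$, the first inequality is Taylor's bound. For $u\le1$ and $r>2$, use $q(ur)\le q(u)$ and $|uq'(u)|\le1/2$. For $u>1$, use $q(ur)\le q(r)$. The second inequality follows from $\phi(1+v)\ge v^2/(2+2v/3)$.

Let $a(x)=uq'(u)$ at $u=\tilde U_{l-1}(x)$ if $x$ has not been stopped, and $a(x)=0$ otherwise. Then $a\le0$ and $\sum\nu_sa^2\le4\Phi_{l-1}$. By (8),
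$$\Phi_l-\Phi_{l-1}\le A_l+3\log\frac1{g_s(Z_l)},\qquad A_l=\sum_x\nu_s(x)a(x)(r(Z_l,x)-1).$$

Take $0<\theta\le1/18$ and condition on $Z_1,\dots,Z_{l-1}$. By (7) and the bound $e^v-1-v\le v^2/2$ for $v\le0$, the conditional mean of $e^{2\theta A_l}$ is at most $e^{8\theta^2\Phi_{l-1}}$. By (9) and Jensen's inequality, $\mathbb E\,g_s(Z_l)^{-6\theta}\le(8L)^{6\theta}$. Cauchy–Schwarz now gives
$$\mathbb E[e^{\theta\Phi_l}\mid Z_1,\dots,Z_{l-1}]\le(8L)^{3\theta}e^{(\theta+4\theta^2)\Phi_{l-1}} .$$

The numbers $\theta_l=1/(14M+4l)$ satisfy $\theta_l+4\theta_l^2\le\theta_{l-1}$. Iteration therefore yields
$$\mathbb E\,e^{\Phi_M/(18M)}\le(8L)^{3/14}\le2L^{1/4}.$$
Hence $\Pr[\nu(\mathcal B)>\psi/4]\le\Pr[\Phi_M>\psi/32]\le2L^{1/4}e^{-\psi/(576M)}$. Substituting into (6) proves (ii). ∎

### B.2 Proof of Theorem 4

Let $\tilde\Delta(x)=e^{-x/L}\Delta(x)$, and let $\tilde g$ be compound Poisson with intensity $e^{-x/L}\nu(x)$. Then $e^{-z/L}g(z)=\kappa\tilde g(z)$ for some $\kappa\in[e^{-1},1]$, so $\|\tilde\Delta*\tilde g\|_1\le e\eta$.

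Use the notation of Lemma 1 for $\tilde g$, and let $\delta(t)$ be the Fourier transform of $\tilde\Delta$. For $0<\alpha\le1$,
$$|\delta(t)|\le\min\{2,e\eta e^{\psi(t)}\}\le e\,\eta^\alpha e^{\alpha\psi(t)}. \tag{10}$$

Define $\tilde\Delta_M$ from $\tilde\Delta$ and $\tilde g$. Since $\tilde g$ is a convolution factor of $g$, the function $e^{-y_1/L}\Delta_M(y)/\kappa$ is obtained from $\tilde\Delta_M$ by convolving coordinates $2,\dots,M$ with probability laws. Thus
$$S\le e\sum_{y_1\le L}|\tilde\Delta_M(y)|.$$

On the line where $(y_l-y_1)_{l\ge2}=d$, the function $y_1\mapsto\tilde\Delta_M(y)$ has Fourier transform $\delta k_d$. That line contributes at most $\sqrt L\,b_d$ to the last sum, where
$$b_d^2=\frac1{2\pi}\int_{-\pi}^\pi|\delta(t)k_d(t)|^2dt.$$
By Lemma 1(ii) and (10) with $\alpha=1/(1152M)$,
$$\sum_db_d\le\Big(\sum_d\frac{b_d^2}{\Pr[D=d]}\Big)^{1/2}\le CL^{1/8}\eta^{1/(1152M)} .$$
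This proves the first bound.

By Lemma 1(i) and (10) with $\alpha=1/M$, we have $\sum_db_d^2\le e^2\eta^{2/M}$. Apply Cauchy–Schwarz to the at most $(3R)^{M-1}$ lines with $\|d\|_\infty\le R$. The other lines contribute at most $2\Pr[\max_lZ_l>R]\le2Me^{1-R/L}$. This proves the second bound. ∎

### B.3 Proof of Theorem 2

The error is at most one, so we may assume $L\le J$. Put $\varepsilon=\|\hat g-g\|_1$, $\hat G=\hat g^{\otimes M}$ and $\Delta=\hat\pi-\pi$.

By (2) and $\mu\ge1$, the restriction of $\pi$ to $[R]$ gives (3) a value of at most $(R+1)\varepsilon$. The same therefore holds for $\hat\pi$. The triangle inequality gives $\sum_{y\le R}|(\Delta*g)(y)|\le2(R+1)\varepsilon$, and hence
$$\eta\le2(R+1)\varepsilon+2/J. \tag{11}$$

Applying (2) in coordinate $l$ gives
$$\sum_xx\Delta(x)G(y-x\mathbf1)=y_l\Delta_M(y)-\sum_vv\nu(v)\Delta_M(y-ve_l).$$
The $\ell^1$ norm of this function on $\{y_l\le L\}$ is at most $2LS$. These $M$ sets cover $\{y_\wedge\le L\}$, and $\|\hat G-G\|_1\le M\varepsilon$. Consequently,
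$$\sum_{j=0}^1\ \sum_{y_\wedge\le L}\Big|\sum_xx^j\big[\hat\pi(x)\hat G(y-x\mathbf1)-\pi(x)G(y-x\mathbf1)\big]\Big|\le2ML\varepsilon+3MLS. \tag{12}$$

For $y_\wedge\le L$, the rule (4) satisfies $\sum_x(\hat F(y)-x)\hat\pi(x)\hat G(y-x\mathbf1)=0$, even when its denominator vanishes. So $\mathcal E^\circ(\hat F)$ is at most the left side of (12).

Proposition 1(i) and (11) give $\mathbb E\eta\le CR^2J^{-1/2}$. By Theorem 4 and Jensen's inequality,
$$\mathbb ES\le C\min\Big\{L^2J^{-1/(3456M)},\ \ L^{1/2}(3R)^{(M-1)/2}R^{2/M}J^{-1/(2M)}+M/J\Big\}.$$
Insert this into (12) and apply Proposition 1(ii). Both bounds follow, since $\frac32+\frac{M-1}2+\frac2M\le\frac M2+2$. ∎

### B.4 Proof of Theorem 5

We may assume that $J$ is large. Let $T=J^{c_1/M}$, with $c_1$ a small constant chosen below. Put $p=\min(1,T^3/\mu)$, $\mu'=p\mu$ and $L=2T\mu'$.

**Reducing the class.** Measure $(F,Y)$ in units of $\mu$. Let $\mathcal G$ consist of the $3$-Lipschitz rules with $0\le f(y)\le y_\wedge$, and with $f(y)=y_\wedge$ whenever $y_\wedge\ge2T$.

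Clipping a $1$-Lipschitz rule to $[0,y_\wedge]$ improves it. Next, interpolate linearly between the clipped rule and $y_\wedge$ as $y_\wedge$ runs from $T$ to $2T$. The result lies in $\mathcal G$. By convexity, this increases the risk by at most $\mathbb E(Y_\wedge-F)/(\mu T)\le1/T$.

For $f\in\mathcal G$ and $0\le x\le y_\wedge$, define
$$\lambda_f(x,y)=\frac{(f(y)-x)^2-(y_\wedge-x)^2}{(1+y_\wedge)^2}.$$
This function is bounded by one, is $C$-Lipschitz, and vanishes for $y_\wedge\ge2T$. It is affine in $x$, with coefficients bounded by one. It suffices to nearly minimize $\Lambda(f)=\mathbb E\lambda_f(F/\mu,Y/\mu)$ over $\mathcal G$.

**Thinning.** For $x\ge1$ let $\nu'(x)=J^{-1}\sum_s\Pr[\mathrm{Bin}(n_s,p)=x]$, so that $\sum_x x\nu'(x)=\mu'$. Define $\pi',g',G'$ from $\nu'$. With independent thinnings, put
$$F'=1+\mathrm{Bin}(F-1,p),\qquad Y_l'=F'+\mathrm{Bin}(Y_l-F,p).$$
Then $F'\sim\pi'$. By Poisson approximation, the law of $(F',Y')$ is within $CM\mu'/J$ of $\pi'(x)G'(y-x\mathbf1)$.

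If $p=1$, then $(F',Y')=(F,Y)$. Otherwise $\mu'=T^3$, and there are two cases. On $\{F\le4T\mu\}$, the binomial variance bounds the expected distance between $(F',Y')/\mu'$ and $(F,Y)/\mu$ by $CM/T$. On the complement, $\lambda_f$ vanishes at both points except with probability $C/T$, by Chebyshev's inequality. Hence, uniformly on $\mathcal G$,
$$\Big|\Lambda(f)-\sum_{x,y}\lambda_f(x/\mu',y/\mu')\,\pi'(x)G'(y-x\mathbf1)\Big|\le CM(1/T+\mu'/J). \tag{13}$$

**The estimator.** Thin the first $J'=\lceil J^{1/3}\rceil$ counters of row 1 with retention probability $p$, and let $\hat g$ be their empirical law. By Poisson approximation, their joint law is within $2\mu'J'^2/J$ of $g'^{\otimes J'}$. Treating values below $J^{1/9}$ by Cauchy–Schwarz and the rest by Markov's inequality gives $\mathbb E\|\hat g-g'\|_1\le C\mu'J^{-1/9}$.

Solve (3) with this $\hat g$ and with $\mu'$ in place of $\mu$. Let $\tilde f\in\mathcal G$ minimize the sum in (13) with $(\hat\pi,\hat G)$ in place of $(\pi',G')$. Set $\tilde F=\mu\tilde f(Y/\mu)$.

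Inequalities (11) and (12) are deterministic and apply to the thinned model. With Theorem 4, they bound the expected supremum over $\mathcal G$ of the effect of this substitution by $CML^3J^{-c/M}$, where $c$ does not depend on $c_1$. Since $L\le2T^4$, a small enough $c_1$ gives
$$\mathbb E\Lambda(\tilde f)\le\inf_{\mathcal G}\Lambda+CM/T .$$

**Dependence on the training counters.** Generate each $h_1(s)$ from a coin of bias $J'/J$, a uniform bucket in $[J']$, and a uniform bucket outside $[J']$. Redraw the first two ingredients for every symbol. This gives a fully random hash function that is independent of $\tilde f$.

With probability at least $1-2J'/J$, the query uses its outside bucket both times. On this event, the expected absolute change in $Y_1/\mu$ is at most $CJ'/J$. Thus $\mathbb E\lambda_{\tilde f}(F/\mu,Y/\mu)\le\mathbb E\Lambda(\tilde f)+CJ^{-2/3}$. ∎

## Appendix C. Proofs for Section 4

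In this appendix $M$ is fixed, $J\to\infty$, and constants implicit in $O(\cdot)$ may depend on $M$. Note that $\mathcal R$ is nondecreasing in $L$.

### C.1 Proof of Theorem 6

Fix $\kappa\in(0,1/4)$, put $\ell=\log J$, and take $L=\ell^8$. Let $k$ be the largest odd integer at most $L$, and set
$$\lambda=\lfloor\ell^4\rfloor,\quad \omega=\sqrt{(1+2\kappa)\ell/\lambda},\quad \varepsilon=k^{-8},\quad b=\lfloor J/k^3\rfloor,\quad x_0=(k+1)/2 .$$
Let $\beta$ be the $\mathrm{Bin}(k,1/2)$ mass function. Put $\sigma(x)=\beta(x)\cos(\omega(x-x_0)+\vartheta)$, where the phase $\vartheta$ is chosen in Step 3.

Under hypothesis $\pm$, the data contain $b+\lfloor\varepsilon J(1\pm\sigma(x)/2)\rfloor$ symbols of count $x$ for each $x\in[k]$. They also contain a further $\text{Poisson}(\lambda J)$ number of singletons. On $[k]$, define
$$\nu_0(x)=\lambda I[x=1]+b/J+\varepsilon,\qquad \nu_\pm=\nu_0\pm\varepsilon\sigma/2,$$
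and let $g_0,g_\pm$ be the corresponding compound Poisson laws.

**Step 1: Poissonized rows are indistinguishable.** Let $q$ be the $\text{Poisson}(\lambda)$ mass function. The Fourier transform of $\sigma$ is $O(e^{-c\ell^2})$ except within $\ell^{-3}=o(\omega)$ of $\pm\omega$. That of $q$ has modulus $e^{-\lambda(1-\cos t)}$. Therefore
$$\tau:=\|\sigma*q\|_\infty\le J^{-1/2-\kappa+o(1)},\qquad \sum_x\sigma(x)=O(e^{-c\ell^2}).$$

For $|v|\le1/2$, let $\rho_v=\varepsilon(1+v\sigma)$ on $\{0,\dots,k\}$, allowing jumps of size zero. Let $r_v=q*\mathrm{CP}(\rho_v)$. Then
$$\partial_vr_v=\varepsilon\,\sigma*r_v-\varepsilon\Big(\sum_x\sigma(x)\Big)r_v .$$
On $[2\lambda,k]$ we have $\rho_v*q\ge\varepsilon/4$, so $\varepsilon|\sigma*q|\le4\tau\rho_v*q$ there. Outside that interval, $|\sigma*q|$ has mass $O(e^{-c\ell^2})$. Hence $|\partial_vr_v|\le4\tau\rho_v*r_v$, up to a remainder of mass $O(e^{-c\ell^2})$.

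The ratio $(\rho_v*r_v)/r_v$ is the conditional mean, given the sum, of the number of $\rho_v$-jumps. Its $L^2(r_v)$ norm is at most one for large $J$. The score $\partial_vr_v/r_v$ has mean zero, and we have split it into a term of $L^2$ norm at most $4\tau$ and a term of $L^1$ norm $O(e^{-c\ell^2})$. Thus
$$\|\partial_vr_v^{\otimes J}\|_1\le4\tau\sqrt J+o(1)=o(1),\qquad \|\partial_vr_v\|_1\le J^{-1/2}.$$
Integrating over $v$ gives $\|r_{1/2}^{\otimes J}-r_{-1/2}^{\otimes J}\|_1=o(1)$ and $\|g_\pm-g_0\|_1\le J^{-1/2}$.

**Step 2: the actual sketches are indistinguishable.** Let $P$ be the law of a row containing only the Poisson singletons and $b$ symbols of each count in $[k]$. Let $T_x$ be the operator that adds a symbol of count $x$ to a uniform bucket, with $T_0$ the identity.

To compare $T_{x-1}P$ with $T_xP$, reveal the buckets $j_0,\dots,j_b$ of the $b$ background symbols of count $x-1$ and of the added symbol, in random order. When $x=1$, use $b$ dummy symbols of count zero. The second law adds one unit to a uniformly chosen member of this list.

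In terms of the independent $\text{Poisson}(\lambda)$ singleton counts $N_j$, the likelihood ratio is $\sum_iN_{j_i}/(\lambda(b+1))$. Its expected variance is at most $\lambda^{-1}\big((b+1)^{-1}+J^{-1}\big)\le1/b$. Summing over successive counts gives $\|T_xP-P\|_1\le k/\sqrt b$.

The operators $T_x$ commute and contract $\ell^1$. So replacing each number $\lfloor\varepsilon J(1\pm\sigma(x)/2)\rfloor$ by an independent Poisson variable with the unrounded mean changes the law of a row by at most
$$k\,(1+\sqrt{2\varepsilon J})\,k/\sqrt b=O(k^{-1/2}).$$
After this replacement, the row is a draw from $r_{\pm1/2}^{\otimes J}$ plus an independent background common to both hypotheses. By Step 1, the two original row laws are at distance $\zeta=o(1)$.

Under either hypothesis, the row sum $n$ determines the counts, so the $M$ rows are i.i.d. given $n$. The two laws of $n$ are at distance at most $\zeta$, and the conditional row laws are at mean distance at most $2\zeta$. The laws of the whole sketch are therefore at distance at most $(2M+1)\zeta=o(1)$.

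**Step 3: the oracles differ.** Put $p(z)=g_0(z)^M$ and $u=x_0+\lambda$. The characteristic function of $g_0$, centred at $\lambda$, is
$$\varphi(t)=\exp\{\lambda(e^{it}-1-it)+\chi(t)\},\qquad |\chi|,|\chi'|=O(1/k).$$
Define
$$P_j(t)=\sum_z(z-\lambda)^jp(z)e^{it(z-\lambda)},\qquad j=0,1.$$
Then $P_0(t)$ is the average of $\prod_l\varphi(t_l)$ over $t_1+\dots+t_M\equiv t\pmod{2\pi}$. For $P_1(t)$, the integrand has the extra factor $\lambda(e^{it_1}-1)+o(1)$.

Suppose $|t+\omega|\le\ell^{-3}$. The region where some $|t_l|>\ell^{-1.4}$ contributes $O(\lambda e^{-c\ell^{1.2}})$. Elsewhere, $\varphi(t_l)=(1+o(1))e^{-\lambda t_l^2/2}$ and the extra factor is $i\lambda t_1+o(\lambda\omega)$. Under the resulting Gaussian weight, $t_1$ has mean $t/M$ and standard deviation $O(\lambda^{-1/2})=o(\omega)$. Also $\lambda(t^2-\omega^2)=o(1)$. Hence, uniformly in such $t$,
$$P_0(t)=(1+o(1))\Gamma,\qquad P_1(t)=-(1+o(1))\frac{i\lambda\omega}M\Gamma,$$
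where
$$\Gamma=M^{-1/2}(2\pi\lambda)^{-(M-1)/2}e^{-\lambda\omega^2/(2M)}=J^{-(1+2\kappa)/(2M)+o(1)}.$$

Let $\gamma(x)=x\beta(x)e^{i\omega(x-x_0)}$ and $w_j=\sum_x(x_0-x)^j\gamma(x)p(u-x)$. The Fourier transform of $\gamma$, centred at $x_0$, is $(k/2)\cos^{k-1}((t+\omega)/2)$. It is nonnegative, and is $O(ke^{-c\ell^2})$ outside the window above. Fourier inversion gives
$$w_0=(1+o(1))x_0\beta(x_0)\Gamma,\qquad w_1=-(1+o(1))\frac{i\lambda\omega}Mw_0 .$$

Choose $\vartheta$ so that $e^{i\vartheta}w_0=i|w_0|$. For every real $f$ and large $J$,
$$\sum_x(f-x)\,x\sigma(x)p(u-x)=\operatorname{Re}\,e^{i\vartheta}[(f-x_0)w_0+w_1]\ge\Gamma. \tag{14}$$

**Step 4: conclusion.** With probability $1-o(1)$, the Poisson number of singletons is within $\ell^3\sqrt J$ of its mean. Call such data sets good. They satisfy $J\le n\le LJ$ and
$$\|\nu-\nu_\pm\|_1+\|g-g_0\|_1\le J^{-1/2+o(1)}.$$
Keep only the term $y=u\mathbf1$ in $\mathcal E^\circ$, and use $u,\mu\le k$. For any rule with $0\le f(y)\le y_\wedge$, this gives
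$$\mathcal E^\circ(f)\ge k^{-2}\Big|\sum_x(f(u\mathbf1)-x)\,x\nu_\pm(x)p(u-x)\Big|-J^{-1/2+o(1)}.$$
By (14), the sums for the two signs differ by at least $\varepsilon\Gamma$.

By Step 2, the hypotheses can be coupled so that, with probability at least $1/2$, both data sets are good and their histograms $H$ agree. Proposition 1(ii) then gives
$$2\mathcal R(J,M,L)\ge\frac{\varepsilon\Gamma}{2k^2}-J^{-1/2+o(1)}=J^{-(1+2\kappa)/(2M)+o(1)} .$$
Since $\kappa$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 7

Let $a>0$ be a small absolute constant. We first treat $M\ge1/a$. Set
$$k=\lfloor aM\rfloor,\quad \lambda=32k,\quad d=\lfloor8(\log J)/k\rfloor,\quad B=M^3,\quad W=B^{d+1},\quad K=\lfloor aJ/M\rfloor .$$

By the Gilbert–Varshamov bound, there is an absolute $\delta>0$ such that, for large $d$, some linear code $\mathcal C\subset\mathbb F_2^d$ has minimum distance greater than $2\delta d$ and satisfies $|\mathcal C^\perp|\le2^{d/10}$. A Hamming ball of radius $d/4$ has at most $2^{0.82d}$ points. So there is a vector $v$ for which every word of $v+\mathcal C^\perp$ has weight greater than $d/4$.

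**Construction.** A *block of type $i$* is a group of $B^i$ observations. Start with

- $2K$ blocks of type $0$,
- $\lambda J+kK$ blocks of each type $1,\dots,d$,
- $2MJ+2K$ blocks of type $d+1$.

The total $n$ is deterministic, and $J\le n\le3MJW$.

Draw a uniform key $\theta\in\{0,1\}$. Draw $K$ independent digit vectors $\xi=(\xi_0,\dots,\xi_{d+1})$ from the following law $p_\theta$. Set $\xi_0=1$. Draw $\xi_1,\dots,\xi_d$ independently from $\beta=\mathrm{Bin}(k,1/2)$, conditioned on their parity vector $b$ lying in $\mathcal C$. Finally, choose $\xi_{d+1}\in\{1,2\}$ congruent to $v\cdot b+\theta$ modulo $2$.

For each digit vector, merge $\xi_i$ blocks of each type $i$ into one *marked* symbol, whose count is $\sum_i\xi_iB^i\in[W,3W]$. Every unused block becomes a symbol of its own.

Write $\mathbb E_1$ and $\Pr_1$ for the experiment in which the first marked symbol is queried. Let $V_{\theta,\xi}$ be the law of $\mathcal O$ in that experiment, given the key and that symbol's digits.

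**Step 1: the sketch hides the key.** We claim that $\sup_\xi\|V_{0,\xi}-V_{1,\xi}\|_1\to0$.

Change the laws of the other marked symbols from $p_0$ to $p_1$ one at a time. At each step, condition on the digits and hashes of all marked symbols except the current one. This leaves $N_i$ blocks of type $i$, where $N_i$ exceeds $\lambda_iJ$ by at least the largest possible $i$-th digit. Here $\lambda_0=K/J$, $\lambda_i=\lambda$ for $i\in[d]$, and $\lambda_{d+1}=2M$.

Suppose the current symbol has digits $\xi$. The law of a row does not depend on which blocks are merged. We may therefore choose the merged set $A$ uniformly among sets of composition $\xi$, independently in each row. Relative to independent placement of all blocks, the placement in one row has density
$$\Lambda_\xi=\mathbb E_A\big[J^{|A|-1}I[A\text{ lies in one bucket}]\big].$$

For independent sets $A,A'$ of compositions $\xi,\xi'$, we have $\langle\Lambda_\xi,\Lambda_{\xi'}\rangle=\mathbb EJ^{(|A\cap A'|-1)_+}$. Now
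$$J^{(r-1)_+}=\sum_sc_s\binom rs,\qquad c_s=\frac{(J-1)^s+(-1)^s(J-1)}J .$$
The constant term is one, and $0\le c_s\le J^{s-1}$ for $s\ge1$. Summing over multi-indices $\alpha$,
$$\langle\Lambda_\xi,\Lambda_{\xi'}\rangle=\sum_\alpha c_{|\alpha|}\prod_i\binom{\xi_i}{\alpha_i}\binom{\xi_i'}{\alpha_i}\Big/\binom{N_i}{\alpha_i}.$$
Comparing coefficients shows that this kernel is at most $1+Q/J$ in the positive semidefinite order, where
$$Q=\prod_iQ_i,\qquad Q_i(x,x')=\sum_{j\ge0}\binom xj\binom{x'}j\frac{j!}{\lambda_i^j}\le e^{xx'/\lambda_i}.$$

Put $\Delta=p_0-p_1$, and take powers of kernels entrywise. By Cauchy–Schwarz and the Schur product theorem, the squared $\ell^1$ cost of the current step is at most
$$\sum_{r=1}^M\binom MrJ^{-r}\langle\Delta,Q^r\Delta\rangle. \tag{15}$$
The term $r=0$ is absent because $\Delta$ has total mass zero. Since $Q=O(e^{kd/32})=O(J^{1/4})$, the terms with $r\ge3$ are $O(J^{-9/4})$.

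For $r\le2$, use $Q\preceq Q^2$ and the expansion
$$\Delta(\xi)=(-1)^{\xi_{d+1}}\sum_{u\in v+\mathcal C^\perp}\ \prod_{i=1}^d(-1)^{u_i\xi_i}\beta(\xi_i).$$
For $i\in[d]$, the quadratic form of $Q_i^2$ at $\beta$ is at most $e^{k/16}$. The signed measure $(-1)^x\beta(x)$ annihilates polynomials of degree less than $k$. Its quadratic form is therefore at most
$$\sum_{j+j'\ge k}\frac{(k^2/\lambda)^{j+j'}}{j!\,j'!}=\sum_{s\ge k}\frac{(k/16)^s}{s!}\le e^{k/16}(e/16)^k .$$
Each $u$ has weight greater than $d/4$, so the triangle inequality gives
$$\langle\Delta,Q^2\Delta\rangle=O\big(2^{d/5}e^{kd/16}(e/16)^{kd/4}\big)=O(J^{1.2+0.5-3.5}).$$
Thus (15) is $O(J^{-9/4})$. The $K-1$ steps cost $O(J^{-1/8})$ in total, which proves the claim.

**Step 2: every estimator misses the leading digit.** Let $\xi$ and $\xi'$ differ only in the last digit, equal to $1$ and $2$ respectively. Condition on the other marked symbols and on the query's buckets.

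Under $\xi$, there are $N\ge2MJ$ unused blocks of type $d+1$. Passing to $\xi'$ forces one of them into the query's bucket in every row. The likelihood ratio of their bucket counts is $\prod_l(JU_l/N)$, with independent $U_l\sim\mathrm{Bin}(N,1/J)$. Its second moment is at most $(1+1/(2M))^M\le e^{1/2}$. Hence the total variation distance between $V_{\theta,\xi}$ and $V_{\theta,\xi'}$ is less than $0.41$.

Flipping the last digit maps $p_0$ to $p_1$ and changes $F$ by $W$. With Step 1, the two-point testing bound gives, for every estimator $\hat F$ and large $J$,
$$\Pr{}_1[|\hat F-F|\ge W/2]\ge1/4. \tag{16}$$

**Step 3: the key reveals the leading digit.** Under $\Pr_1$, with probability at least $1-a$, no other marked symbol shares a bucket with the query. In that case
$$Y_l=\sum_i(\xi_i+Z_{l,i})B^i,$$
where $Z_{l,i}$ counts the unused type-$i$ blocks in the query's bucket in row $l$.

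Each $\xi_i+Z_{l,i}$ with $i\le d$ has mean at most $M$. By Markov's inequality, for $i\le d+1$,
$$\Pr{}_1\Big[\sum_{j<i}(\xi_j+Z_{l,j})B^j\ge B^i\Big]\le\frac M{B-1}.$$
Apply this at $i$ and $i+1$ in every row. For each $i\in[d]$, except with probability $3/M$, the $i$-th base-$B$ digit of $\sum_j(\xi_j+Z_{l,j})B^j$ equals $\xi_i+Z_{l,i}$ for all $l$.

Given the data, the variables $Z_{1,i},\dots,Z_{M,i}$ are independent binomials with mean in $[\lambda,\lambda+a^2]$. Estimate $\xi_i$ by averaging the $i$-th digits over rows, subtracting $\lambda$ and rounding. By Chebyshev's inequality, the probability of an error with no marked collision is at most
$$3/M+16(\lambda+1)/M\le600a.$$

By Markov's inequality, at most $\delta d$ digits are wrong, except with probability $a+600a/\delta$. Nearest-codeword decoding then recovers $b$, and the key gives $\xi_{d+1}$. Let $F^\circ\in\{W,2W\}$ be $W$ times the decoded leading digit. It is a function of $(\theta,Y)$. The lower digits contribute at most $aW$ to $F$, so
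$$\mathbb E_1|F^\circ-F|\le CaW. \tag{17}$$

**Step 4: conclusion.** Put $L_0=100MW$, and consider the observable event
$$\mathcal A=\{Y_\wedge\le L_0,\ \text{ and } Y_l\not\equiv0\ (\mathrm{mod}\ B)\text{ for all }l\}.$$
We have $\mathbb E_1Y_1\le6MW$, and only $2K$ symbols contain a type-$0$ block. Therefore $\Pr_1[\mathcal A^c]\le0.06+2a\le1/8$.

Now return to the actual query, and average over the construction. Each marked symbol is queried with probability between $W/n$ and $3W/n$. Put $q=KW/n$, so that $q\ge a/(4M^2)$. By (16),
$$\mathbb E[|\hat F-F|;\mathcal A]\ge qW/16 .$$

An unmarked query can lie in $\mathcal A$ only if it is a type-$0$ block or collides with one in every row. This has probability at most $K/n+(2K/J)^M\le(16a+o(1))q$. Together with (17), this gives
$$\mathbb E[|F^\circ-F|;\mathcal A]\le CaqW .$$

Jensen's inequality, given the key, the counts and $\mathcal O$, shows that $\mathbb E[|F^\circ-F^*|;\mathcal A]$ obeys the same bound. For a small enough $a$, the triangle inequality yields
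$$\mathbb E[|\hat F-F^*|;\mathcal A]\ge qW/20.$$
Hence $\mathcal R(J,M,L_0)\ge qW/(20L_0)\ge c/M^3$. For large $J$, we have $L_0=100M^{3d+4}\le J^{C(\log M)/M}$.

**The case $2\le M<1/a$.** Keep the same $K$, take $W=J^2$, and use only the $2MJ+2K$ blocks of size $W$. Marked symbol $s\in[K]$ consists of one or two blocks, chosen by independent fair coins, together with $s$ additional observations. Again $n$ is deterministic and at most $3MJW$.

Step 2 gives (16) for each marked symbol directly, without Step 1. Given the counts, read $s$ as $Y_1\bmod W$ and let $F^\circ$ be $W$ times the number of blocks in that symbol, or $W$ if $s\notin[K]$. This identifies the query whenever no other marked symbol collides with it, so (17) holds.

Step 4 then applies with modulus $W$ in place of $B$, and with marked symbols in place of symbols containing a type-$0$ block. Here $L_0\le J^3$, which is at most $J^{C(\log M)/M}$ for a large enough absolute constant $C$. ∎
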